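# Tight Bounds on the Rank of Approximate Solutions to the Semidefinite Program Arising from COLORING

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein and Lu approximately solve the semidefinite programs for MAX CUT and COLORING by accumulating rank-one matrices. We determine how many such matrices COLORING requires. Let $k\ge3$, let $\Delta\ge432$, and let $\epsilon>0$ be below an absolute constant. Over $k$-colorable graphs of maximum degree at most $\Delta$, the worst-case rank needed to come within a factor $1+\epsilon$ of the optimum is
$$\Theta\!\left(\frac{k^2}{\epsilon^2}\log\Big(1+\frac{\epsilon\Delta}{k^2}\Big)\right).$$
The lower bound is attained by graphs with $(\Delta/\epsilon)^{O(1)}$ nodes. Hence, for $n$ at least a fixed power of $k/\epsilon$, the worst-case rank over $k$-colorable graphs with $n$ nodes is $\Theta(k^2\epsilon^{-2}\log n)$.

## 1 Introduction

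The MAX CUT algorithm of Goemans and Williamson [7] and the coloring algorithm of Karger, Motwani, and Sudan [13] both use a semidefinite program to assign unit vectors to the nodes of a graph. The first program minimizes the average inner product over the edges. The second minimizes the largest one.

Klein and Lu [14] gave algorithms for both programs that take advantage of sparsity. They build a solution from rank-one matrices, each found by the power method. For a fixed number of colors, their algorithm for the coloring program takes $\tilde O(\epsilon^{-5}nm)$ time on a graph with $n$ nodes and $m$ edges. They suggest that one factor of $\epsilon^{-1}$ can be saved in practice. Faster solvers for MAX CUT and related programs have since been found [3, 24].

However the rank-one matrices are found, their number is at least the rank of their sum. For MAX CUT this is a mild restriction, since rank $O(1/\epsilon)$ always suffices [5, 20]. For the coloring program on a $k$-colorable graph, the Johnson–Lindenstrauss lemma [12] gives rank $O(k^2\epsilon^{-2}\log n)$.

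Larsen and Nelson [16] and Alon and Klartag [2] proved lower bounds for that lemma, and Jain [9] showed that they are tight throughout the range of the parameters. These bounds concern embeddings that must reproduce given inner products or distances. A solution to the coloring program need only keep certain inner products below one common threshold, and it need not resemble any given configuration. A lower bound of $\Omega(\log n)$ follows from the vector 3-colorable graphs of chromatic number $n^{\Omega(1)}$ in [13, 6], because a solution of rank $d$ and negative value gives a coloring by the $2^d$ orthants. That argument gives no growth in $1/\epsilon$.

For sparse graphs, a recent preprint [8] extends the analysis of Mei, Misiakiewicz, Montanari, and Oliveira [20] to programs with constraints on the edges of a graph. Its guarantee in terms of the maximum degree $\Delta$ requires the rank to exceed $\Delta+1$. In the other direction, Schechtman and Shraibman [23] showed that preserving even a sparse set of distances up to relative error can require dimension $\Omega(\log n)$. See also Jain and Tu [10].

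In this paper we determine the worst-case rank of an $\epsilon$-optimal solution for $k$-colorable graphs of maximum degree at most $\Delta$. For $k\ge3$, $\Delta\ge432$, and $\epsilon$ below an absolute constant, it is within absolute constant factors of
$$R(k,\Delta,\epsilon)=\frac{k^2}{\epsilon^2}\ln\Big(1+\frac{\epsilon\Delta}{k^2}\Big).$$
Our main contribution is the lower bound (Theorem 1). Theorem 2 shows that it cannot be improved.

The formula changes behavior at degree $k^2/\epsilon$. Below that degree the rank is $\Theta(\Delta/\epsilon)$, whatever the number of colors. Above it the rank is quadratic in $k/\epsilon$ and grows only logarithmically with the degree.

Our examples have polynomial size. So, for $n$ at least a fixed power of $k/\epsilon$, an algorithm that accumulates rank-one matrices needs $\Omega(k^2\epsilon^{-2}\log n)$ of them in the worst case (Corollary 1). No choice of penalties, step sizes, or eigenvector subroutine can lower the exponent of $1/\epsilon$ in the approach of Klein and Lu below two.

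These are results about rank. The lower bound does not restrict the running time of algorithms that represent their output in other ways. The upper bound is an existence statement, and we claim no running time for it.

## 2 Background and overview

### 2.1 The lower bound

The construction begins with an observation about a map $b$ from $\mathbb R^{2d}$ to the unit ball of $\mathbb R^d$. The linear part of $b$ vanishes on a subspace of dimension $d$. Choose Gaussian points $x$ and $y$, and condition them to have correlation $-\Theta(\delta)$ inside that subspace. The map hardly notices: the mean of $b(x)\cdot b(y)$ changes by only $O(\delta^2)$. For $d\ge\delta^{-2}$, the event on which we conditioned has probability $e^{-O(\delta^2d)}$. So $b$ misses an inner product of order $-\delta$ on a set of pairs that is large enough to survive sampling. Sampled graphs on the sphere were used for vector coloring in [6]. Our sampling step is the familiar one for dense constraint satisfaction problems [1, 4].

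This gives a hard instance whose optimum is close to zero. We need one whose optimum is about $-1/k$, with $\delta$ playing the role of the error. We obtain it from a product construction with two kinds of edges, which compete for the squared length of each vector.

Finally we reduce the degree by replacing nodes with expanders, an idea due to Papadimitriou and Yannakakis [22]. In an $\epsilon$-optimal solution, the copies of a node may differ by about $\sqrt\epsilon$. We show that if the edges are distributed among the copies at random, this freedom reduces the average violation by only $O(\sqrt{\epsilon/\Delta})$. Comparing this quantity with $\epsilon/k$ gives the threshold $\Delta=k^2/\epsilon$.

### 2.2 The upper bound

As in [20, 8], we minimize a function over low-dimensional solutions, and we perturb the minimizer by a random projection of an optimal solution. Each node could avoid changing its edge constraints to first order by moving orthogonally to all its neighbors. That costs $\Delta$ dimensions and gives rank $O(\Delta/\epsilon)$, a bound of the kind found in [8].

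To use fewer dimensions, we divide the error of each edge between its endpoints. A node moves orthogonally only to the neighbors for which its own share is large, and to the gradient of an exponential potential of its shares. Freezing constraints and moving orthogonally to a potential are techniques from discrepancy minimization [18, 17]. Because each node controls its own shares, no union bound over the nodes is needed.

## 3 Preliminaries

Graphs are simple and have at least one edge. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. We write $B_d$ for the unit ball of $\mathbb R^d$, $\hat x$ for $x/|x|$, and $t_+$ for $\max(t,0)$.

The VECTOR COLORING problem for a graph $G$ is the following program [13].
$$(1)\qquad\begin{array}{lll}\min&\lambda\\ \text{s.t.}&X_{ii}=1&\text{for every node } i\\ &X_{ij}\le\lambda&\text{for every edge } ij\\ &X\succeq0.\end{array}$$
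Its optimum $\lambda^*(G)$ is negative. As in [14], a solution is *$\epsilon$-optimal* if its value is at most $\lambda^*(G)/(1+\epsilon)$. We identify a solution of rank at most $d$ with a family of unit vectors in $\mathbb R^d$.

A *$q$-simplex* is a set of $q$ unit vectors with pairwise inner products $-1/(q-1)$. Placing the color classes of a $k$-colorable graph on a $k$-simplex shows that $\lambda^*\le-1/(k-1)$.

Besides standard facts about spherical harmonics, we use three published results.

* **Signings** [19]. The edges of every $D$-regular graph, $D\ge2$, can be signed so that all eigenvalues of the signed adjacency matrix are at most $2\sqrt{D-1}$. After reversing all signs, they are at least $-2\sqrt{D-1}$.
* **Grothendieck's inequality** [15]. If $|\sum A_{uv}\sigma_u\tau_v|\le1$ for all signs $\sigma_u,\tau_v$, then $|\sum A_{uv}\,p_u\cdot q_v|\le2$ for all vectors $p_u,q_v$ of length at most one.
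* **Negative association** [11]. If $(Y_i)$ is a uniformly random permutation of a fixed list of reals, then $\mathbb E\prod\psi_i(Y_i)\le\prod\mathbb E\,\psi_i(Y_i)$ for nonnegative functions $\psi_i$ that are all nondecreasing or all nonincreasing.

In the last statement, suppose that $|Y_i|\le1$ and $\sum a_i=0$. Then
$$(2)\qquad \mathbb E\exp\Big(\sum a_iY_i\Big)\le\exp\Big(\sum a_i^2\Big).$$
To see this, subtract the mean from each $Y_i$, and separate the positive and negative $a_i$ by the Cauchy–Schwarz inequality. Then apply negative association and Hoeffding's lemma to each group.

The next three lemmas are routine.

**Lemma 1** For every graph $F$ there is a symmetric distribution on ordered pairs $(j,j')$ of adjacent nodes such that $\mathbb E\,z_j\cdot z_{j'}\ge\lambda^*(F)\,\mathbb E|z_j|^2$ for every family of vectors $z$.

**Proof** Program (1) is strictly feasible. Duality gives a distribution $\mu$ on the edges, and numbers $y_j$ with sum $-\lambda^*$, such that
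$$Q(z)=\sum_{jj'}\mu_{jj'}\,z_j\cdot z_{j'}+\sum_jy_j|z_j|^2\ge0\quad\text{for all }z.$$
An optimal solution $f$ has $Q(f)\le0$. Hence it minimizes $Q$, and $f_j\cdot f_{j'}=\lambda^*$ whenever $\mu_{jj'}>0$. Differentiating with respect to the length of $f_j$ gives $2y_j=-\lambda^*\sum_{j'}\mu_{jj'}$. Now draw an edge from $\mu$ and order it at random. □

**Lemma 2** Let the vectors $p_1,\dots,p_q$ have mean $\bar p$, and let $V$ be the mean of $|p_h-\bar p|^2$. Define $\bar p'$ and $V'$ likewise for $p'_1,\dots,p'_q$. For a uniformly random pair $h\ne h'$,
$$\mathbb E\,p_h\cdot p'_{h'}\ge\bar p\cdot\bar p'-\frac{V+V'}{2(q-1)}.$$

**Proof** The left side equals $\bar p\cdot\bar p'-\frac1{q-1}\mathbb E\,(p_h-\bar p)\cdot(p'_h-\bar p')$. □

**Lemma 3** For every integer $p\ge1$ and real $\gamma_0>0$, there are $\gamma\in[\gamma_0,C\gamma_0]$ and a graph $F$ with $O(p+\gamma+\gamma^{-1/2})$ nodes such that $\lambda^*(F)=-1/(p+\gamma)$.

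**Proof** If $\gamma_0\ge1$, take $\gamma=\lceil\gamma_0\rceil$ and the complete graph on $p+\gamma+1$ nodes.

Otherwise take the largest odd $\ell\ge3$ for which $\gamma=\sec(\pi/\ell)-1$ is at least $\gamma_0$. Since $\sec(\pi/\ell)-1=\Theta(\ell^{-2})$, we have $\gamma\le C\gamma_0$. The $\ell$-cycle has optimum $-\cos(\pi/\ell)=-1/(1+\gamma)$. Indeed, this value is attained in the plane, and the least adjacency eigenvalue is $-2\cos(\pi/\ell)$.

Adding a node adjacent to all others increases $1/|\lambda^*|$ by one (compare [13]). In one direction, project a solution of value $-r$ orthogonally to the new node's vector and normalize. This gives the old graph a solution of value $-r/(1-r)$. In the other direction, given such a solution $w$, assign the new node a unit vector $e$ orthogonal to all the $w_j$, and assign node $j$ the vector $-re+\sqrt{1-r^2}\,w_j$. We obtain $F$ by adding $p-1$ nodes in this way. □

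## 4 The lower bound

In the construction, $\kappa\ge3$ is an integer and $\rho=1/(\kappa-1)$. Our graphs will be $2\kappa$-colorable and have optimum at most $-\rho$.

A *weighted graph* is a graph $H$ with nonnegative edge weights $\mu$ of total at most one. We write $|H|$ for its number of nodes. For vectors $b_x$ on the nodes, define
$$\mathrm{loss}_\eta(b)=\sum_{xy}\mu_{xy}\,(b_x\cdot b_y+\rho-\eta)_+ .$$

### 4.1 Problem reduction

We first show that it suffices to find a weighted graph, of any degree, on which all low-dimensional assignments have large loss. The following graph will hold the copies of a node together.

**Lemma 4** Let $M=16\kappa\cdot2^s$ for an integer $s\ge0$. There is a $\kappa$-partite graph of degree $16\kappa(\kappa-1)$, with $M$ nodes in each class, that has the following property. Suppose unit vectors $f_u$ have inner product at most $-(1-\epsilon)\rho$ on every edge. Let $g_u$ be $f_u$ minus the mean over the class of $u$. Then $\sum_u|g_u|^2\le2\epsilon\kappa M$.

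**Proof** Let $t=16\kappa$, and start with the complete $\kappa$-partite graph with $t$ nodes per class. Its adjacency matrix annihilates every function that sums to zero on each class. Take $s$ successive 2-lifts, using the signings of Section 3. Each node still has $t$ neighbors in every other class. The new eigenvalues of a lift are those of the signed matrix, so they are at least $-2\sqrt{t\kappa}=-t/2$. Thus the final adjacency matrix is at least $-t/2$ on the functions that sum to zero on each class.

Let $b_1,\dots,b_\kappa$ be the class means, and let $S=\sum|g_u|^2$. Then $M\sum|b_l|^2=\kappa M-S$. Summing over ordered adjacent pairs gives
$$-(1-\epsilon)t\kappa M\ \ge\ \sum f_u\cdot f_v\ \ge\ tM\sum_{l\ne l'}b_l\cdot b_{l'}-\frac t2S\ \ge\ -t(\kappa M-S)-\frac t2S.$$
Hence $S\le2\epsilon\kappa M$. □

**Lemma 5** Let $H$ be a $2\kappa$-colorable weighted graph with $\lambda^*(H)\le-\rho$, and let $\Delta\ge48\kappa^2$. There is a $2\kappa$-colorable graph $G$ with $O(\kappa^2|H|^2)$ nodes, maximum degree at most $\Delta$, and $\lambda^*(G)\le-\rho$ that has the following property. For $0<\epsilon<1$, if $G$ has a solution in $\mathbb R^d$ of value at most $-(1-\epsilon)\rho$, then $H$ has an assignment $b$ of vectors in $B_d$ with
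$$\mathrm{loss}_{\epsilon\rho}(b)\le C_1\sqrt{\epsilon/\Delta}.$$

**Proof** Let $\Delta'=\lfloor\Delta/3\rfloor$, $n_0=16\kappa|H|+|E(H)|$, and $m=\Delta'n_0$. Replace each edge $e$ by $\lceil m\mu_e\rceil$ parallel arcs, directed arbitrarily. There are at most $2m$ arcs.

Replace each node $x$ by a *cloud* of $M_x$ nodes. Here $M_x$ is the least number of the form $16\kappa\cdot2^s$ such that $\Delta'M_x$ is at least the number of arcs incident to $x$. The clouds contain at most $16\kappa|H|+8m/\Delta'\le9n_0$ nodes in all.

Give every cloud node $\Delta'$ tail slots and $\Delta'$ head slots. Assign the arcs leaving $x$ to the tail slots of its cloud by a uniformly random injection. Do the same for the entering arcs and the head slots. All these injections are independent. Call the resulting multigraph $G_0$.

*A property of $G_0$.* Call a family indexed by the nodes of $G_0$ *centered* if it sums to zero on every cloud. For a set $A$ of edges of $H$, let $\sum_A$ denote summation over the arcs $uv$ of $G_0$ that come from $A$.

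Fix $A$, a sign vector $\tau$, and a centered real vector $\xi$ of length one. Let $Y=\sum_A\xi_u\tau_v$, and condition on the heads of all arcs. In each cloud, a fixed list of numbers from $\{-1,0,1\}$ is then randomly permuted among the tail slots. A slot of $u$ has coefficient $\xi_u$. These coefficients sum to zero in each cloud, and the total of their squares over all clouds is $\Delta'$. By (2), $\mathbb E\,e^{hY}\le e^{h^2\Delta'}$ for every real $h$. Therefore
$$\Pr[Y>12\sqrt m\,]\le e^{-36n_0}.$$

Let $\xi$ range over a $\frac12$-net of the centered unit vectors, of size at most $5^{9n_0}$. There are at most $20^{9n_0}$ triples $(A,\tau,\xi)$. The same estimates hold with heads and tails exchanged, and $2\cdot20^{9n_0}e^{-36n_0}<1$. We can therefore fix $G_0$ so that
$$\Big|\sum\nolimits_A\xi_u\tau_v\Big|,\ \Big|\sum\nolimits_A\tau_u\xi_v\Big|\le24\sqrt m\,|\xi|$$
for all $A$, all sign vectors $\tau$, and all centered $\xi$.

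Composing with the projection onto centered vectors gives two bilinear forms that obey this bound for every $\xi$. Given a centered family of vectors $g$, apply Grothendieck's inequality to these forms, with the coordinate $\xi_u$ scaled by $|g_u|$. For all vectors $p_u$ of length at most one, we obtain
$$(3)\qquad\Big|\sum\nolimits_Ag_u\cdot p_v\Big|,\ \Big|\sum\nolimits_Ap_u\cdot g_v\Big|\le48\sqrt m\,\Big(\sum_u|g_u|^2\Big)^{1/2}.$$

*The graph $G$.* Take $\kappa$ copies of $G_0$, forget the directions, and merge parallel edges. For each node $x$ of $H$, place the graph of Lemma 4 on the $\kappa$ clouds of $x$. The resulting graph $G$ has at most $9\kappa n_0$ nodes, and its degree is at most $2\Delta'+16\kappa^2\le\Delta$.

Let $v$ be an optimal solution for $H$, and let $s_1,\dots,s_\kappa$ be a $\kappa$-simplex. Assigning $s_l\otimes v_x$ to the cloud of $x$ in copy $l$ shows that $\lambda^*(G)\le-\rho$. Assigning that cloud the color of $x$ plus $l$, modulo $2\kappa$, gives a proper coloring.

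*The loss.* Let $f$ be a solution for $G$ of value at most $-(1-\epsilon)\rho$, and let $g$ be its deviation from the cloud means. By Lemma 4, some copy of $G_0$ has $\sum|g_u|^2\le18\epsilon n_0$. Let $b_x$ be the mean over the cloud of $x$ in that copy. Let $A$ be the set of edges $xy$ with $b_x\cdot b_y>-(1-\epsilon)\rho$. Writing $x$ and $y$ for the clouds of $u$ and $v$, we have
$$m\cdot\mathrm{loss}_{\epsilon\rho}(b)\le\sum\nolimits_A(b_x\cdot b_y-f_u\cdot f_v)=-\sum\nolimits_A(g_u\cdot f_v+b_x\cdot g_v).$$
By (3), this is at most $96\sqrt{18\epsilon mn_0}=96\,m\sqrt{18\epsilon/\Delta'}$. □

### 4.2 The weighted graph

Given $\delta$, let $\chi(x,y)$ be one if $\hat x\cdot\hat y\le-\delta$ and zero otherwise. We use the following point set, which is constructed in Subsection 4.4.

**Lemma 6** Let $0<\delta\le1/10$, let $d\ge\delta^{-2}$ be an integer, and let $T=e^{C_2\delta^2d}$, where $C_2\ge2$ is a suitable constant. There are unit vectors $x_1,\dots,x_N\in\mathbb R^{2d}$, with $2\le N\le(Td)^C$, such that for all $b_1,\dots,b_N\in B_d$ and $t_1,\dots,t_N\in[-1,1]$,
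$$T\,\mathbb E\big[\chi(x_a,x_{a'})\,(b_a\cdot b_{a'}+t_a+t_{a'})_+\big]\ge2\,\mathbb E\,t_a-C\delta^2.$$
Here $(a,a')$ is a uniformly random pair of distinct indices.

**Lemma 7** There are constants $c_0$ and $C_3$ for which the following holds. Let $0<\eta\le c_0\rho$, and let $d\ge\eta^{-2}$ be an integer. There is a $2\kappa$-colorable weighted graph $H$, with $\lambda^*(H)\le-\rho$ and at most $(d\,e^{\eta^2d})^C$ nodes, on which every assignment $u$ of vectors in $B_d$ has
$$\mathrm{loss}_\eta(u)\ge\eta\,e^{-C_3\eta^2d}.$$

**Proof** Let $\alpha=\lfloor(\kappa-1)/2\rfloor$, so that $2\alpha\le\kappa-1\le3\alpha$. Apply Lemma 3 with $p=\kappa-1-\alpha$ and $\gamma_0=16\alpha\eta/\rho$. We obtain a graph $F$ with $\lambda^*(F)=-1/\phi$, where $\phi=\kappa-1-\alpha+\gamma$. Let $\delta=2\gamma\rho/\alpha$, so that $32\eta\le\delta\le C\eta$.

For small $c_0$ we have $\gamma\le\alpha$ and $\delta\le1/10$. It follows that
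$$\tfrac12(\kappa-1)\le\phi\le\kappa-1\le3\alpha,$$
and that $F$ has $O(1/\eta)$ nodes. Take $T$ and $x_1,\dots,x_N$ from Lemma 6.

The nodes of $H$ are the tuples $(i,j,a,h)$, where $0\le i\le\alpha$, $j$ is a node of $F$, $1\le a\le N$, and $1\le h\le2\kappa$. Nodes $(i,j,a,h)$ and $(i',j',a',h')$ are adjacent if $h\ne h'$ and one of the following holds.

* *Frame edge:* $a=a'$, and $jj'$ is an edge of $F$.
* *Test edge:* $j=j'$, $i\ne i'$, and $\chi(x_a,x_{a'})=1$.

The coordinate $h$ is a proper coloring, and the number of nodes is as claimed.

*The optimum.* Let $s_0,\dots,s_\alpha$ be an $(\alpha+1)$-simplex, let the $e_j$ be orthonormal, and let $f$ be an optimal solution for $F$. Put $\beta=\rho\phi$. Then $\frac12\le\beta\le1$ and $1-\beta=\rho(\alpha-\gamma)$. Assign $(i,j,a,h)$ the unit vector
$$\sqrt{1-\beta}\;(e_j\otimes s_i)\ \oplus\ \sqrt\beta\;(f_j\otimes x_a).$$
On a frame edge the inner product is at most $-\beta/\phi=-\rho$. On a test edge it is at most
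$$-(1-\beta)/\alpha-\beta\delta=-\rho+\delta/2-\beta\delta\le-\rho.$$

*The weights.* Consider two experiments. In both, $h\ne h'$ are uniform.

1. Draw $(j,j')$ as in Lemma 1. Draw $a=a'$, $i$, and $i'$ uniformly and independently.
2. Draw $j=j'$ from the marginal of the distribution in Lemma 1. Draw uniform pairs $a\ne a'$ and $i\ne i'$.

The weight of an edge is the average of its probabilities in the two experiments. Outcomes that are not edges contribute nothing. Thus $\mathrm{loss}_\eta(u)=(\ell_1+\ell_2)/2$, where $\ell_1$ and $\ell_2$ are the expected contributions in the two experiments.

*The loss.* Let $\bar u(i,j,a)$ be the mean of $u$ over $h$, and let $b(j,a)$ be the mean of $\bar u$ over $i$. Define
$$U(j,a)=|b(j,a)|^2,\qquad V(j,a)=\mathbb E_i|\bar u-b|^2,\qquad W(j,a)=\mathbb E_{i,h}|u-\bar u|^2.$$
Then $U+V+W\le1$. Let $\bar U,\bar V,\bar W$ be their means, with $j$ drawn from the marginal and $a$ uniform. Put $\omega=1/(2\kappa-1)$.

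In the first experiment, apply Lemma 2 to $h,h'$, average over $i,i'$, and apply Lemma 1. This gives
$$(4)\qquad\ell_1\ge\rho-\eta-\bar U/\phi-\omega\bar W.$$

In the second experiment, fix $j,a,a'$, and define
$$t(j,a)=\tfrac12\big(\rho-\eta-V(j,a)/\alpha-\omega W(j,a)\big)\in[-1,1].$$
Apply Lemma 2 first to $h,h'$ and then to $i,i'$. It shows that $\rho-\eta$ plus the mean inner product is at least $b(j,a)\cdot b(j,a')+t(j,a)+t(j,a')$. By the convexity of $(\cdot)_+$ and by Lemma 6, applied for each $j$,
$$(5)\qquad T\ell_2\ge\rho-\eta-\bar V/\alpha-\omega\bar W-C\delta^2.$$

Multiply (4) by $\phi$ and (5) by $\alpha$, and add. Since $(\phi+\alpha)\omega\le1$, the terms containing $\bar U,\bar V,\bar W$ total at least $-1$. Also $(\phi+\alpha)\rho=1+\gamma\rho=1+\alpha\delta/2$. Dividing by $\alpha$ and using $\phi\le3\alpha$, we obtain
$$3\ell_1+T\ell_2\ge\delta/2-4\eta-C\delta^2\ge\delta/4$$
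for small $c_0$. Since $T\ge3$, the loss is at least $\delta/(8T)\ge\eta\,e^{-C_3\eta^2d}$. □

### 4.3 Bounding the rank

**Lemma 8** Let $\Delta\ge48\kappa^2$, and let $\epsilon>0$ be below a suitable absolute constant. There is a $2\kappa$-colorable graph with $(\Delta/\epsilon)^{O(1)}$ nodes, maximum degree at most $\Delta$, and optimum at most $-\rho$, for which every solution of value at most $-(1-\epsilon)\rho$ has rank at least $cR(\kappa,\Delta,\epsilon)$.

**Proof** Let $L=\max(1,\epsilon\Delta/\kappa^2)$. Fix a constant $C_4>\max(2,C_1e^{2C_3})$, and set
$$\eta=C_4\sqrt{\epsilon L/\Delta}=C_4\max\big(\sqrt{\epsilon/\Delta},\ \epsilon/\kappa\big),\qquad d=\Big\lceil\eta^{-2}\Big(1+\frac{\ln L}{2C_3}\Big)\Big\rceil.$$
For small $\epsilon$ we have $\epsilon\rho\le\eta\le C_4\sqrt\epsilon/\kappa\le\min(c_0\rho,1)$. Hence $e^{C_3\eta^2d}\le e^{2C_3}\sqrt L$.

Take $H$ from Lemma 7 and then $G$ from Lemma 5. The graph $G$ has $(\Delta/\epsilon)^{O(1)}$ nodes. Every assignment $b$ of vectors in $B_d$ to $H$ satisfies
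$$\mathrm{loss}_{\epsilon\rho}(b)\ge\mathrm{loss}_\eta(b)\ge C_4e^{-2C_3}\sqrt{\epsilon/\Delta}>C_1\sqrt{\epsilon/\Delta}.$$
By Lemma 5, $G$ has no solution in $\mathbb R^d$ of value at most $-(1-\epsilon)\rho$. Finally,
$$d\ge c\,\frac\Delta\epsilon\cdot\frac{1+\ln L}{L}\ge cR(\kappa,\Delta,\epsilon).\qquad\square$$

**Theorem 1** There are constants $c,\epsilon_0>0$ such that the following holds for all integers $k\ge3$ and $\Delta\ge432$ and all $0<\epsilon\le\epsilon_0$. There is a $k$-colorable graph, with maximum degree at most $\Delta$ and $(\Delta/\epsilon)^{O(1)}$ nodes, for which every $\epsilon$-optimal solution to (1) has rank at least $cR(k,\Delta,\epsilon)$.

**Proof** Changing $k$ or $\epsilon$ by a constant factor changes $R$ by at most a constant factor. Moreover $R\le\Delta/\epsilon$ always, and $R=\Theta(\Delta/\epsilon)$ when $\Delta=O(k^2)$.

Suppose $k\ge6$. Let $\kappa=\min(\lfloor k/2\rfloor,\lfloor\sqrt{\Delta/48}\rfloor)$. Then $\kappa\ge3$ and $R(\kappa,\Delta,\epsilon)\ge cR(k,\Delta,\epsilon)$. The graph of Lemma 8 is $k$-colorable, and its $\epsilon$-optimal solutions have value at most $-(1-\epsilon)\rho$. This settles the case.

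Suppose $3\le k\le5$. Take the graph $G$ of Lemma 8 with $\kappa=3$ and error $C_5\epsilon$, for a constant $C_5$ chosen below. Replace every edge by a path of three edges. The new graph $G'$ is 3-colorable and has maximum degree at most $\Delta$.

For unit vectors, the inequality $u\cdot v\le-\cos\theta$ says that the angle between $u$ and $-v$ is at most $\theta$. In an optimal solution for $G$, this angle is at most $\pi/3$ on each edge. Let $p$ and $q$ trisect the arc from $u$ to $-v$, and give the path the vectors $u,-p,q,v$. This shows that $\lambda^*(G')\le-\cos(\pi/9)$.

An $\epsilon$-optimal solution for $G'$ therefore has angles at most $\pi/9+O(\epsilon)$. By the triangle inequality, its restriction to $G$ has value at most $-\cos(\pi/3+O(\epsilon))$. For large $C_5$ this is at most $-(1-C_5\epsilon)/2$, so Lemma 8 applies. □

**Corollary 1** Let $k\ge3$, $0<\epsilon\le\epsilon_0$, and $n\ge(k/\epsilon)^C$. There is a $k$-colorable graph with $n$ nodes for which every $\epsilon$-optimal solution has rank $\Omega(k^2\epsilon^{-2}\log n)$.

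**Proof** Suppose the graphs of Theorem 1 have at most $(\Delta/\epsilon)^{C_6}$ nodes. Take $\Delta=\lfloor\epsilon n^{1/C_6}\rfloor$ and add isolated nodes. For large $C$ we have $\Delta\ge432$ and $\epsilon\Delta/k^2\ge n^{1/(2C_6)}$. □

Besides its rank-one terms, the algorithm of [14] adds to the diagonal. It also retains a multiple of an initial matrix $X_0$, which has unit diagonal and entries $-1/n$ on the edges. Neither feature avoids the bound. Suppose $X=Y+D+\theta X_0$ has value $\lambda<-1/n$, where $Y\succeq0$, $D$ is nonnegative and diagonal, and $\theta\ge0$. Then $\theta<1$, $Y_{ii}\le1-\theta$, and $Y_{ij}\le(1-\theta)\lambda$ on the edges. Normalizing the vectors of $Y$ gives a solution of value at most $\lambda$ and no larger rank. So the bound of Corollary 1 applies to $Y$, the sum of the rank-one terms.

### 4.4 The point set

We now prove Lemma 6, beginning with a continuous version.

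**Lemma 9** Let $\delta,d,T$ be as in Lemma 6. Let $x$ and $y$ be independent standard Gaussian vectors in $\mathbb R^{2d}$. Let $b,b'$ be measurable maps into $B_d$, and let $t,t'$ be measurable maps into $[-1,1]$. Then $Z=b(x)\cdot b'(y)+t(x)+t'(y)$ satisfies
$$T\,\mathbb E[\chi(x,y)Z_+]\ge\mathbb E Z-C\delta^2.$$

**Proof** The matrix $\mathbb E\,b(x)x^{\mathsf T}$ has $d$ rows and $2d$ columns. After a rotation, we may write $x=(x^1,x^2)$ and $y=(y^1,y^2)$, with blocks in $\mathbb R^d$, so that
$$(6)\qquad\mathbb E\,b(x)(x^1)^{\mathsf T}=0.$$
Let $s_i=\hat x^i\cdot\hat y^i$ for $i=1,2$. Let $\nu$ be the law of $(x,y)$ conditioned on the event
$$-5\delta\le s_1\le-4\delta,\qquad|s_2|\le\delta.$$
The $s_i$ are independent, with density proportional to $(1-s^2)^{(d-3)/2}$. This density is at least $c\sqrt d\,e^{-ds^2}$ for $|s|\le\frac12$. The event thus has probability at least $c\,\delta^2d\,e^{-26\delta^2d}$. Since $\delta^2d\ge1$, this is at least $1/T$ for large $C_2$.

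The event is independent of $x$ alone and of $y$ alone, so each is still standard Gaussian under $\nu$. By Chebyshev's inequality, the four blocks all have squared length in $[0.9d,1.1d]$, except with probability at most $800/d\le800\delta^2$. When they do,
$$x\cdot y\le-3.6\,\delta d+1.1\,\delta d\le-\delta|x||y|,$$
so $\chi(x,y)=1$. As $Z\le3$, it follows that
$$\mathbb E_\nu Z\le T\,\mathbb E[\chi Z_+]+2400\,\delta^2.$$
The terms $t$ and $t'$ have the same means under both laws. It is therefore enough to prove
$$(7)\qquad\big|\mathbb E_\nu\,b(x)\cdot b'(y)-\mathbb E b\cdot\mathbb E b'\big|\le35\,\delta^2.$$

Let $f$ and $f'$ be corresponding coordinates of $b$ and $b'$. Let $f_{lr}$ be the projection of $f$, in Gaussian $L^2$, onto the span of the products of a spherical harmonic of degree $l$ in $\hat x^1$ and one of degree $r$ in $\hat x^2$. Under $\nu$, the lengths of the four blocks are independent of each other and of the directions. The Funk–Hecke formula [21] gives
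$$\mathbb E_\nu f(x)f'(y)=\sum_{l,r\ge0}\mathbb E_\nu P_l(s_1)\;\mathbb E_\nu P_r(s_2)\;\langle f_{lr},f'_{lr}\rangle,$$
where $P_l$ is the Gegenbauer polynomial for the sphere in $\mathbb R^d$, normalized by $P_l(1)=1$.

Laplace's formula [21] states that $P_l(s)=\mathbb E\,(s+\mathrm i\sqrt{1-s^2}\,\zeta)^l$, where $\zeta$ is one coordinate of a random unit vector in $\mathbb R^{d-1}$. Hence $|P_l|\le1$, $P_1(s)=s$, and
$$|P_l(s)|\le s^2+\frac1{d-1}\qquad\text{for }l\ge2.$$
Also $\mathbb E_\nu s_2=0$. So every coefficient in the sum has absolute value at most $27\delta^2$, except those for $(l,r)=(0,0)$ and $(1,0)$.

The $(0,0)$ term is $\mathbb Ef\,\mathbb Ef'$. The $(1,0)$ coefficient has absolute value at most $5\delta$. By (6), every unit vector $w$ satisfies
$$\big|\mathbb E\,f(x)\sqrt d\,(w\cdot\hat x^1)\big|=\big|\mathbb E\,f(x)(\sqrt d-|x^1|)(w\cdot\hat x^1)\big|\le\|f\|\sqrt{2/d}.$$
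Here we used $\mathbb E(\sqrt d-|x^1|)^2\le\mathbb E(d-|x^1|^2)^2/d=2$. Thus $\|f_{10}\|\le\sqrt2\,\delta\|f\|$.

Altogether, $\mathbb E_\nu f(x)f'(y)$ differs from $\mathbb Ef\,\mathbb Ef'$ by at most $35\delta^2\|f\|\|f'\|$. Summing over the coordinates and using the Cauchy–Schwarz inequality gives (7). □

**Proof of Lemma 6** Call a pair $(b,t)\in B_d\times[-1,1]$ a *label*. For points $x,y$ with labels $(b,t),(b',t')$, let $Z=b\cdot b'+t+t'$, and define their *cost* to be $T\chi(x,y)Z_+-Z$. The cost has absolute value at most $3T$ and is $T$-Lipschitz in $Z$. Hence there is a set $\Sigma$ of $q\le(3T/\delta^2)^{d+1}$ labels such that rounding to $\Sigma$ changes every cost by at most $4\delta^2$.

For distributions $P$ and $Q$ on nonzero points, let $\mathrm{val}(P,Q)$ be the infimum of the expected cost under $P\times Q$. The infimum is over pairs of measurable $\Sigma$-labelings, one for each side. By Lemma 9, this value is at least $-C\delta^2$ when $P$ and $Q$ are Gaussian.

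Let $P_n$ be the empirical distribution of $n$ samples from $P$. We claim that there is an $n$, with $d\le n\le(Td)^C$, such that for all $P$ and $Q$,
$$(8)\qquad\mathbb E\,\mathrm{val}(P_n,Q)\ge\mathrm{val}(P,Q)-\delta^2.$$
We use a standard consequence of Hoeffding's lemma. For $J$ functions bounded by $3T$, the expected largest absolute error of their empirical means over $s$ samples is at most $\beta(J,s)=3T\sqrt{2\ln(2J)/s}$.

Draw $y_1,\dots,y_s$ from $Q$, independently of $P_n$. For $\sigma\in\Sigma^s$, let $f_\sigma(x)$ be the label of $x$ with least average cost against the $y_j$ labeled by $\sigma$. Let $(f,g)$ be optimal for $(P_n,Q)$, and put $\sigma=(g(y_1),\dots,g(y_s))$. Since $g$ is independent of the $y_j$, replacing $f$ by $f_\sigma$ raises the cost under $P_n\times Q$ by at most $2\beta(q,s)$ in expectation.

Next fix the $y_j$ and a point $y$. Each choice of $\sigma$ and of a label for $y$ makes the cost a function of $x$. These $q^{s+1}$ functions do not depend on $P_n$. So replacing $P_n$ by $P$ raises the cost of $(f_\sigma,g)$ by at most $\beta(q^{s+1},n)$ in expectation. Choosing first $s$ and then $n$, both polynomial in $Td$, makes the total increase at most $\delta^2$. This proves (8).

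Draw $N=2n$ independent Gaussian points. Applying (8) to each side in turn shows that any fixed partition into two halves has expected value at least $-C\delta^2$. For each labeling, the average cost over distinct pairs equals the mean, over all such partitions, of the average cost across the partition. Hence the minimum of this average over $\Sigma$-labelings has expectation at least $-C\delta^2$.

Fix points for which the minimum is at least $-C\delta^2$, and normalize them. After increasing $C$, the same bound holds for all labelings. That is, $T\,\mathbb E[\chi Z_+]\ge\mathbb EZ-C\delta^2$. Finally, $|\sum b_a|^2\ge0$ gives
$$\mathbb EZ\ge2\,\mathbb E\,t_a-\frac1{N-1}\ge2\,\mathbb E\,t_a-\delta^2.\qquad\square$$

## 5 The upper bound

Let $G$ have maximum degree at most $\Delta$, and let $v$ be an optimal solution, of value $\lambda^*$. We may assume that no node is isolated.

### 5.1 Definitions

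Fix integers $s$ and $d$ with $1\le s\le\Delta$ and $d\ge2(s+2)$. Let $p=d-s-2$ and $\theta=(s+2)/p\le1$. Choose any $\delta>\sqrt{2\ln(\Delta/s)/p}$, and let $K=p\delta$.

A *configuration* consists of a unit vector $u_i\in\mathbb R^d$ for each node and a real number $a_{ij}$ for each ordered adjacent pair. We think of $a_{ij}$ as the share of node $i$ in the error of the edge $ij$. We define three kinds of *constraint functions*:
$$\begin{aligned}g_e&=u_i\cdot u_j-(1-\theta)\lambda^*-a_{ij}-a_{ji}&&\text{for each edge }e=ij,\\ g_{ij}&=a_{ij}-\delta&&\text{for each ordered adjacent pair},\\ g_i&=\frac1K\ln\Big(\frac1\Delta\sum_je^{Ka_{ij}}\Big)-\frac\delta2&&\text{for each node }i.\end{aligned}$$

### 5.2 Bounding the values

**Lemma 10** In some configuration, every constraint function is at most zero.

**Proof** An upper bound on all the constraint functions confines the configuration to a compact set. So their maximum has a least value $t^*$. Suppose that $t^*>0$.

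Let $J$ be the number of constraint functions. Choose $t\in(0,t^*)$ so close to $t^*$ that $\tau=J^{1/3}(t^*-t)$ satisfies $\Delta e^{-p\delta^2/2+K\tau}\le s$. Take a configuration that minimizes
$$\Phi=\sum_g(g-t)_+^3.$$
Then $0<\Phi\le\tau^3$, so every $g$ is at most $t+\tau$. Call $g$ *active* if $g>t$. At least one function is active.

At each node $i$, the bound on $g_i$ gives $\sum_je^{Ka_{ij}}\le\Delta e^{K(\delta/2+t+\tau)}$. An active $g_{ij}$ contributes more than $e^{K(\delta+t)}$ to this sum. By the choice of $t$, at most $s$ of the functions $g_{ij}$ at $i$ are active.

Let $\pi_{ij}=e^{Ka_{ij}}/\sum_le^{Ka_{il}}$. Let $P_i$ be the projection onto a $p$-dimensional subspace orthogonal to $u_i$, to $\sum_j\pi_{ij}u_j$, and to every $u_j$ for which $g_{ij}$ is active. Let $\Gamma$ be a matrix with $d$ rows and independent centered Gaussian entries of variance $1/p$. Put $z_i=P_i\Gamma v_i$. Since $\operatorname{tr}(P_iP_j)\ge p-(s+2)$, we have for every edge $ij$
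$$\mathbb E|z_i|^2=1,\qquad\mathbb E(z_i\cdot u_j)^2\le\frac1p,\qquad\mathbb E\,z_i\cdot z_j=\frac{\operatorname{tr}(P_iP_j)}p\,v_i\cdot v_j\le(1-\theta)\lambda^*.$$

Move the configuration along the curve
$$u_i(h)=\frac{u_i+hz_i}{\sqrt{1+h^2|z_i|^2}},\qquad a_{ij}(h)=(1-h^2)a_{ij}+h\,z_i\cdot u_j.$$
We claim that every active function has an expansion $g+h^2\tilde g+O(|h|^3)$ with $\mathbb E\tilde g\le-g$.

For $g_e$, the linear terms cancel, and
$$\tilde g_e=z_i\cdot z_j-\tfrac12(|z_i|^2+|z_j|^2)\,u_i\cdot u_j+a_{ij}+a_{ji}.$$
Its mean is at most $-g_e$.

For an active $g_{ij}$, we have $z_i\cdot u_j=0$ and $\tilde g_{ij}=-a_{ij}\le-g_{ij}$.

For $g_i$, the linear coefficient is $\sum_j\pi_{ij}\,z_i\cdot u_j=0$, and
$$\tilde g_i=-\sum_j\pi_{ij}a_{ij}+\frac K2\sum_j\pi_{ij}(z_i\cdot u_j)^2.$$
The distribution $(\pi_{ij})_j$ has entropy at most $\ln\Delta$, which gives $\sum_j\pi_{ij}a_{ij}\ge g_i+\delta/2$. The second term has mean at most $K/(2p)=\delta/2$. This proves the claim.

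The inactive functions contribute $O(|h|^3)$ to $\Phi$. Therefore
$$\Phi(h)=\Phi+3h^2\sum_{g\text{ active}}(g-t)^2\,\tilde g+O(|h|^3).$$
The coefficient of $h^2$ has negative mean, so it is negative for some $\Gamma$. This contradicts the minimality of $\Phi$. □

### 5.3 Bounding the rank

**Theorem 2** Let $k\ge2$ and $0<\epsilon\le1$. Every graph of maximum degree at most $\Delta$ with $\lambda^*\le-1/(k-1)$ has an $\epsilon$-optimal solution to (1) of rank $O(R(k,\Delta,\epsilon))$. In particular, this holds for every $k$-colorable graph of maximum degree at most $\Delta$.

**Proof** The configuration of Lemma 10 has $u_i\cdot u_j\le(1-\theta)\lambda^*+2\delta$ on every edge. Let $\delta$ decrease to its lower limit. By compactness, and since $p\ge d/2$, there is a solution in $\mathbb R^d$ of value at most
$$\Big(1-\frac{2(s+2)}d\Big)\lambda^*+4\sqrt{\frac{\ln(\Delta/s)}d}.$$
Take
$$s=\min\big(\Delta,\lceil k^2/\epsilon\rceil\big),\qquad d=\Big\lceil\max\Big(\frac{24s}\epsilon,\ \frac{256k^2}{\epsilon^2}\ln\frac\Delta s\Big)\Big\rceil.$$
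Each of the two error terms is then at most $\epsilon|\lambda^*|/4$. So the value is at most $(1-\epsilon/2)\lambda^*\le\lambda^*/(1+\epsilon)$.

If $\Delta\le k^2/\epsilon$, then $d=O(\Delta/\epsilon)$. Otherwise $d=O\big(k^2\epsilon^{-2}(1+\ln(\epsilon\Delta/k^2))\big)$. In both cases $d=O(R(k,\Delta,\epsilon))$. □

Taking $\Delta=n$ in Theorem 2 shows that Corollary 1 is also tight.
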